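\documentclass[12pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\defing}[1]{\textbf{\emph{#1}}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Kolmogorov--Arnold stability under continuous families]{Kolmogorov--Arnold stability under continuous families of reparameterisations}
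\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kolmogorov--Arnold representation of arbitrary functions of $n$ variables when the hidden layer is reparameterised by an adversary. Stability was known for countable families of reparameterisations. We prove it for every smooth $d$-parameter family of diffeomorphisms, provided that the hidden layer has width at least $2n+1+d$, and we show that this width is optimal. At the classical width $2n+1$, stability holds for every $d$ outside a closed null set of parameters. The inner functions are real-analytic, and bounded targets have bounded outer functions. In contrast, for any continuous inner functions and almost every rotation, some continuous target has no bounded measurable outer function. Thus the continuous theorem is unstable under rotations, which answers a question of Dzhenzher and Freedman in the negative.
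\end{abstract}

\maketitle

\noindent\emph{Keywords:} Kolmogorov--Arnold representation theorem, discontinuous functions, linear superpositions, adversarial robustness, transversality, projections of measures.

\smallskip
\noindent\emph{MSC 2020:} Primary: 26B40. Secondary: 28A78, 41A63, 68T07.

\section{Introduction}

Hilbert's 13th problem asks whether functions of several variables can be built from functions of fewer variables. For continuous functions, Kolmogorov and Arnold \cite{Arnold57,Kolmogorov57} found that addition and functions of one variable are enough. Their representation theorem (KART) writes a continuous function on the $n$-cube as a sum of $2n+1$ terms, each an ``outer'' function of a sum of fixed univariate ``inner'' functions. Sternfeld \cite{Sternfeld85} showed that fewer terms do not suffice. Vitushkin and Henkin \cite{VH} showed that continuously differentiable inner functions do not suffice either, whatever the number of terms.

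The same inner functions also serve for discontinuous targets. By a duality argument of Sternfeld \cite{Sternfeld78}, inner functions that represent all continuous functions represent all bounded ones, and by a theorem of Ismailov \cite{Ismailov08} they then represent all functions; see also \cite{II}. The first implication cannot be reversed in general \cite{Sternfeld86}.

Since the work of Hecht-Nielsen \cite{HN}, KART has also been read as a statement about neural networks (NNs), most recently about Kolmogorov--Arnold Networks (KANs) \cite{KAN}. From this viewpoint, Dzhenzher and Freedman \cite{DF} asked what happens if an adversary applies a homeomorphism to the hidden layer, after which only the outer function may be changed. They proved that one choice of inner functions withstands any prescribed countable set of homeomorphisms. They left open the case of continuous groups, and in particular that of the whole homeomorphism group. Dzhenzher \cite{Dz} then showed that stability for continuous targets implies stability for arbitrary targets, and so obtained the latter for countable sets. Two further papers treat translations, with an outer function that does not depend on the translation. One gives an approximate representation under bounded translations \cite{DzBounded}, and the other an almost everywhere representation under random translations with a singular law \cite{DzRandom}.

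We prove the conclusion of the theorem of \cite{Dz}, an exact representation of every function at every point, for continuous families of reparameterisations. We assume nothing about continuous targets, and we determine the exact width of the hidden layer that a family of given dimension may require. We also show that the hypothesis of \cite{Dz} is false for every set of affine maps of positive measure. So our result cannot be reached by passing through continuous functions.

Section~\ref{s:defs} recalls the earlier theorems and states the main result (Theorem~\ref{t:main}) with three complements. The proofs occupy Section~\ref{s:proof}. Section~\ref{s:concl} lists some questions that remain.

\section{Background and the main results}\label{s:defs}

Throughout, $I=[0,1]$, the integers $n>1$ and $m\geq 2n+1$ are fixed, and so are rationally independent numbers $\lambda_1,\ldots,\lambda_n\in\R$. We call $m$ the \defing{width} and write $[m]=\{1,\ldots,m\}$. Functions carry the sup-norm. Given a continuous tuple $\phi\colon I\to I^m$ and a homeomorphism $h=(h_1,\ldots,h_m)$ of $\R^m$, we are interested in representations
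\begin{equation}\label{eq:rep}
f(x)=\sum_{i=1}^{m}g\Bigl(\sum_{j=1}^n\lambda_jh_i(\phi(x_j))\Bigr)
\quad\text{for all}\quad x\in I^n.
\end{equation}
Following \cite{Dz}, KART is called \defing{stable under} a set $\Hcal$ of homeomorphisms if there is one $\phi$ for which \eqref{eq:rep} has a continuous solution $g$ whenever $f$ is continuous and $h\in\Hcal$. The classical theorem is the case $m=2n+1$, $\Hcal=\{\mathrm{id}\}$.

\begin{theorem}[Dzhenzher, Freedman \cite{DF}; Dzhenzher \cite{Dz}]\label{t:old}
Let $m=2n+1$.
\begin{enumerate}
\item[(a)] KART is stable under every countable set of homeomorphisms.
\item[(b)] If KART is stable under $\Hcal$, then for a suitable $\phi$ equation \eqref{eq:rep} can be solved for all $f\colon I^n\to\R$ and all $h\in\Hcal$.
\end{enumerate}
\end{theorem}

A \defing{smooth $d$-parameter family} is a family $\{h^p\}_{p\in P}$ of diffeomorphisms of $\R^m$, indexed by a $d$-dimensional $C^\infty$ manifold $P$, such that $(p,z)\mapsto h^p(z)$ is $C^\infty$. The manifold is second countable and has no boundary, but need not be compact or connected. Any smooth action of a $d$-dimensional Lie group is an example. We write $\dim_H$ for Hausdorff dimension, and a negative upper bound on $\dim_H E$ means that $E$ is empty.

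\begin{theorem}\label{t:main}
Let $\{h^p\}_{p\in P}$ be a smooth $d$-parameter family, and let $P_0\subset P$ be at most countable.\\
There exist an ``inner'' tuple $\phi\colon I\to I^m$ of strictly increasing real-analytic functions and a closed subset $E$ of $P$ with
\[
E\cap P_0=\varnothing,\qquad \dim_H E\leq d-(m-2n),
\]
such that for every ``target'' $f\colon I^n\to\R$ and every ``adversarial'' $h=h^p$ with $p\notin E$,\\
some ``outer'' function $g\colon\R\to\R$ satisfies \eqref{eq:rep}, with $\norm g\leq2\norm f$ if $f$ is bounded.\\
In particular, $E$ always has measure zero, and $E$ is empty if $m\geq 2n+1+d$.
\end{theorem}

Even the family consisting of the identity gives something: analytic inner functions suffice at width $2n+1$ once the outer function is only required to be bounded. By \cite{VH}, this is impossible with continuous outer functions.

There is also a version without smoothness or parameters. Only the restriction of $h$ to $I^m$ enters \eqref{eq:rep}, so we identify homeomorphisms that agree there and use the metric $\dist(h,h')=\max_{z\in I^m}\abs{h(z)-h'(z)}$. Call a set $\Kcal$ of homeomorphisms \defing{coherent} if it is compact and there is a constant $L$ such that
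\[
\abs{h(z)-h(z')}\leq L\abs{h'(z)-h'(z')}\quad\text{for all}\quad h,h'\in\Kcal,\ z,z'\in I^m.
\]

\begin{theorem}\label{t:rough}
Let $\Hcal$ be covered by countably many coherent sets of zero $(m-2n)$-dimensional Hausdorff measure.\\
Then for all ``inner'' tuples $\phi$ in a dense $G_\delta$ subset of $C(I,I^m)$,\\
for every ``target'' $f\colon I^n\to\R$ and every ``adversarial'' $h\in\Hcal$,\\
some ``outer'' function $g\colon\R\to\R$ satisfies \eqref{eq:rep}, with $\norm g\leq\norm f$ if $f$ is bounded.
\end{theorem}

A single homeomorphism forms a coherent set, so this contains the result of \cite{Dz} for countable sets. At width $2n+1$ it also applies to every $\sigma$-compact set of locally bi-Lipschitz homeomorphisms that has zero length: split the set according to the bi-Lipschitz constant on $I^m$.

The dimension thresholds in both theorems are exact.

\begin{theorem}\label{t:sharp}
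There is a smooth $(m-2n)$-parameter family such that for every continuous $\phi\colon I\to I^m$, equation \eqref{eq:rep} has no solution for some member $h$ of the family and some coordinate function $f(x)=x_j$. The group of all translations of $\R^m$ has the same property.
\end{theorem}

Hence all smooth $d$-parameter families can be withstood in full if and only if $m\geq2n+1+d$. Adding idle parameters shows that the bound on $\dim_H E$ is attained for every $d\geq m-2n$. The first family is a countable union of coherent sets of finite $(m-2n)$-dimensional measure, so ``zero'' cannot be replaced by ``finite'' in Theorem~\ref{t:rough}. The second shows that for the affine group an exceptional set is needed at every width.

Finally, the outer function in Theorem~\ref{t:main} cannot in general be continuous, even when the target is.

\begin{theorem}\label{t:cont}
Let $\phi\colon I\to I^m$ be continuous. For almost every invertible affine map $h$, and also for Haar-almost every rotation $h\in SO(m)$, there is a continuous $f$ for which \eqref{eq:rep} has no Lebesgue measurable, locally square-integrable solution $g$. This remains true if each summand may have its own outer function.
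\end{theorem}

So KART is not stable under $SO(m)$, at any width. In particular, the question of \cite{DF} about the whole homeomorphism group has a negative answer. Applying Theorems~\ref{t:main} and~\ref{t:cont} to the affine group gives the following.

\begin{corollary}
The affine group of $\R^{2n+1}$ has an open dense subset $\Hcal$ of full measure, containing the identity, for which the conclusion of Theorem~\ref{t:old}(b) holds while its hypothesis fails.
\end{corollary}

\begin{remark}[Meaning for NNs and KANs]
In the worst case, each parameter available to the adversary costs exactly one hidden neuron. No extra neurons are needed if a closed null set of attacks is excluded, for example if the attacks are all sufficiently small affine perturbations. These are statements about expressivity and not about training. As in \cite{DF,Dz}, the outer function depends on the attack. Moreover, by Theorem~\ref{t:cont}, the bounded outer functions of Theorem~\ref{t:main} must sometimes be non-measurable.
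\end{remark}

\section{Proofs of the main results}\label{s:proof}

As in \cite{Sternfeld78,Ismailov08,II,Dz}, the representation follows from a lower bound for an operator on discrete measures. In \cite{II,Dz} that bound is inherited from the continuous theorem. We obtain it by counting linear relations among the values of $h\circ\phi$ (Proposition~\ref{p:key}), and this is the main new step. It replaces Kolmogorov's count, in which each variable spoils at most one summand. General position arguments then bound the number of relations for all $h$ at once.

\subsection{Duality}

For any map $\psi\colon I\to\R^m$, put
\[
\Psi(x)=(\Psi_1(x),\ldots,\Psi_m(x)):=\sum_{j=1}^n\lambda_j\psi(x_j).
\]
For $\psi=h\circ\phi$, equation \eqref{eq:rep} reads $f=\sum_ig\circ\Psi_i$. If $\nu$ is a finitely supported real measure on $I^n$, let $Z_i\nu$ be its pushforward under $\Psi_i$, and let $Z=Z_1+\ldots+Z_m$. Measures carry the total variation norm. The next lemma is known from the works just cited.

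\begin{lemma}\label{l:dual}
Suppose that $c>0$ and $\norm{Z\nu}\geq c\norm\nu$ for all finitely supported $\nu$. Then every $f\colon I^n\to\R$ equals $\sum_ig\circ\Psi_i$ for some $g\colon\R\to\R$, with $\norm g\leq\norm f/c$ if $f$ is bounded.
\end{lemma}

\begin{proof}
Since $Z$ is injective, $F(Z\nu):=\int f\,d\nu$ is a well-defined linear functional on its range. Extend $F$ linearly to all finitely supported measures on $\R$. If $f$ is bounded, then $\norm F\leq\norm f/c$, and we choose the extension by the Hahn--Banach theorem so as to keep this bound. Put $g(y):=F(\delta_y)$. Then $\sum_ig(\Psi_i(x))=F(Z\delta_x)=f(x)$.
\end{proof}

\subsection{Counting relations}

Let $D$ be the finite set of numbers $\sum_j\varepsilon_j\lambda_j$ with $\varepsilon_j\in\{-1,0,1\}$. A \defing{relation} of $\psi$ is a finitely supported function $a\colon I\times[m]\to D$ such that
\[
\sum_{t,i}a(t,i)\psi_i(t)=0.
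\]
For finite $T\subset I$, let $\rho(T)=\rho_\psi(T)$ be the dimension of the real span of the relations supported in $T\times[m]$.

\begin{proposition}\label{p:key}
Let $\alpha,\beta\geq0$, and suppose that $\rho(T)\leq\alpha\abs T+\beta$ for all finite $T\subset I$. Then
\[
\norm{Z\nu}\geq(m-2n\alpha-\beta)\norm\nu
\]
for every finitely supported measure $\nu$ on $I^n$.
\end{proposition}

Write $e_{t,i}$ for the indicator of the point $(t,i)$, and put
\[
v(x,i):=\sum_{j=1}^n\lambda_je_{x_j,i},\qquad \Lambda:=\lambda_1+\ldots+\lambda_n\neq0.
\]
We will use two observations repeatedly. First, different subsets of the $\lambda_j$ have different sums, so the value of $v(x,i)$ at $(t,i)$ determines the set $\{j:x_j=t\}$. Second, if $\Psi_i(x)=\Psi_{i'}(x')$, then $v(x,i)-v(x',i')$ is a relation.

The first auxiliary lemma is a form of the greedy algorithm for matroids \cite{Edmonds}.

\begin{lemma}\label{l:pivot}
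Let $S\subset T\subset I$ be finite, let $w\colon T\setminus S\to[0,\infty)$, and put $T_s:=\{t\in T\setminus S:w(t)>s\}$. There is a set $B\subset(T\setminus S)\times[m]$ such that
\begin{enumerate}
\item[(i)] every relation that is supported in $T\times[m]$ and vanishes on $B$ is supported in $S\times[m]$;
\item[(ii)] $\abs{B\cap(T_s\times[m])}\leq\rho(S\cup T_s)-\rho(S)$ for all $s\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order $T\times[m]$ so that $S\times[m]$ comes first and the other pairs $(t,i)$ follow in non-increasing order of $w(t)$. Let $B$ consist of those pairs outside $S\times[m]$ that are the last point of the support of some relation supported in $T\times[m]$. Then (i) holds. For each pair in $B\cap(T_s\times[m])$, choose such a relation. The chosen relations are supported in $(S\cup T_s)\times[m]$. Their last points are distinct and lie outside $S\times[m]$, so they are linearly independent modulo the functions supported in $S\times[m]$. This gives (ii).
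\end{proof}

\begin{lemma}\label{l:grid}
If $S\subset I$ is finite and $\nu$ is supported in $S^n$, then $\norm{Z\nu}\geq(m-\rho(S))\norm\nu$.
\end{lemma}

\begin{proof}
We may assume that the support $A$ of $\nu$ is non-empty. Form a bipartite multigraph with vertex classes $[m]$ and $\bigcup_i\Psi_i(A)$. Each pair $(x,i)\in A\times[m]$ is an edge joining $i$ to $\Psi_i(x)$, and it carries the mass $\nu(\{x\})$.

Consider a connected component, with vertex classes $C\subset[m]$ and $Y\subset\R$. Let $R_C$ be the span of the relations $v(x,i)-v(x',i')$ given by pairs of edges with a common end in $Y$. Its elements are supported in $S\times C$, so $\sum_C\dim R_C\leq\rho(S)$. The measures $\sum_{i\in C}Z_i\nu$ of different components have disjoint supports. Hence it is enough to show that
\begin{equation}\label{eq:comp}
\Bigl\lVert\sum_{i\in C}Z_i\nu\Bigr\rVert\geq(\abs C-\dim R_C)\norm\nu.
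\end{equation}
This is trivial unless $\dim R_C\leq\abs C-1$, which we now assume.

The linear map $e_{t,i}\mapsto e_i/\Lambda$ sends $v(x,i)$ to the basis vector $e_i\in\R^m$. By connectedness, it maps $R_C$ onto the space of vectors in $\R^C$ with zero sum. So $\dim R_C=\abs C-1$, and the map is injective on $R_C$. Suppose that the component has a cycle, possibly of length two. Let it pass through the distinct vertices $i_1,\ldots,i_s\in C$, entering $i_a$ along $(x^a,i_a)$ and leaving along $(\tilde x^a,i_a)$, where $\tilde x^a\neq x^a$. With indices modulo $s$, the vector
\[
\sum_{a=1}^s\bigl(v(\tilde x^a,i_a)-v(x^{a+1},i_{a+1})\bigr)\in R_C
\]
is mapped to zero. But its restriction to $I\times\{i_1\}$ is $v(\tilde x^1,i_1)-v(x^1,i_1)\neq0$, a contradiction. Thus the component is a tree, and therefore $\sum_{y\in Y}(\deg y-1)=\abs C-1$.

The absolute masses of the edges of the component add up to $\abs C\norm\nu$. If all edges at a vertex $y\in Y$ have masses of the same sign, nothing cancels at $y$. Otherwise at most $\deg y-1$ of them have each sign, so their absolute masses add up to at most
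\[
(\deg y-1)(\norm{\nu^+}+\norm{\nu^-})=(\deg y-1)\norm\nu.
\]
The total loss by cancellation is thus at most $(\abs C-1)\norm\nu$, which proves \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:key}]
Let $\norm\nu=1$, and choose a finite set $T$ such that $\nu$ is supported in $T^n$. For $t\in T$ put
\[
w(t):=\abs\nu\bigl(\{x:x_j=t\text{ for some }j\}\bigr).
\]
Then $\sum_tw(t)\leq n$, so the set $H:=\{t:w(t)>1/2\}$ has at most $2n$ elements. Choose $S\subset H$ maximising $\rho(S)-\alpha\abs S$, and denote the maximum by $\beta_0$. Thus $0\leq\beta_0\leq\beta$.

Partition $T^n$ into \emph{blocks}: $x$ and $x'$ lie in the same block if, for each $j$, either $x_j=x'_j$ or both belong to $S$. For a block $Q$, let $\nu_Q$ be the restriction of $\nu$ to $Q$, and let $k_Q$ be the number of indices $j$ with $x_j\in S$, where $x\in Q$. Call the block $S^n$ \emph{central}; it is absent if $S=\varnothing$.

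\smallskip
\underline{Step 1: cancellation between blocks.}
Take $B$ and $T_s$ from Lemma~\ref{l:pivot}. The difference $\rho(S\cup T_s)-\rho(S)$ is always at most $\alpha\abs{T_s}+\beta-\beta_0$. For $s\geq1/2$ it is at most $\alpha\abs{T_s}$, because then $S\cup T_s\subset H$. Integrating (ii) over $s\geq0$ gives
\begin{equation}\label{eq:cost}
\sum_{(t,i)\in B}w(t)\leq\alpha\sum_{t\in T\setminus S}w(t)+\frac{\beta-\beta_0}2
\leq\alpha\sum_Q(n-k_Q)\norm{\nu_Q}+\frac{\beta-\beta_0}2.
\end{equation}
For a non-central block $Q$, call $(Q,i)$ \emph{bad} if $(x_j,i)\in B$ for some $j$, and \emph{good} otherwise. This does not depend on the choice of $x\in Q$. By the definition of $w$,
\[
\sum_{(Q,i)\text{ bad}}\norm{Z_i\nu_Q}\leq\sum_{(Q,i)\text{ bad}}\norm{\nu_Q}\leq\sum_{(t,i)\in B}w(t).
\]

The measure $Z\nu_{S^n}$ and the measures $Z_i\nu_Q$ with $(Q,i)$ good have pairwise disjoint supports. Indeed, let $\Psi_i(x)=\Psi_{i'}(x')$, where each side comes from the central block or from a good pair. The relation $v(x,i)-v(x',i')$ vanishes on $B$, so by (i) the vectors $v(x,i)$ and $v(x',i')$ agree outside $S\times[m]$. Hence either $x,x'\in S^n$, or $i=i'$ and $x,x'$ lie in the same block. It follows that
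\begin{equation}\label{eq:split}
\norm{Z\nu}\geq\norm{Z\nu_{S^n}}+\sum_{Q\neq S^n}\sum_{i=1}^m\norm{Z_i\nu_Q}-2\sum_{(t,i)\in B}w(t).
\end{equation}

\smallskip
\underline{Step 2: cancellation within a block.}
Since $\rho(S)=\alpha\abs S+\beta_0\leq2n\alpha+\beta_0$, Lemma~\ref{l:grid} yields
\begin{equation}\label{eq:central}
\norm{Z\nu_{S^n}}\geq(m-2n\alpha-\beta_0)\norm{\nu_{S^n}}.
\end{equation}
We claim that every non-central block satisfies
\begin{equation}\label{eq:block}
\sum_{i=1}^m\norm{Z_i\nu_Q}\geq(m-2k_Q\alpha-\beta_0)\norm{\nu_Q}.
\end{equation}
Assume that $\nu_Q\neq0$, and put $\mu:=\nu_Q/\norm{\nu_Q}$. For $t\in S$, define $w'(t)$ from $\mu$ as $w(t)$ was defined from $\nu$. Then $\sum_{t\in S}w'(t)\leq k_Q$. Apply Lemma~\ref{l:pivot} to the sets $\varnothing\subset S$ and the weight $w'$, obtaining $B'\subset S\times[m]$. Let $A_i$ be the set of $x\in Q$ such that $(x_j,i)\in B'$ for some $j$.

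If $x,x'\in Q\setminus A_i$ and $\Psi_i(x)=\Psi_i(x')$, then the relation $v(x,i)-v(x',i)$ is supported in $S\times[m]$ and vanishes on $B'$. So it is zero, and $x=x'$. Thus $\Psi_i$ is injective on $Q\setminus A_i$, and
\[
\norm{Z_i\mu}\geq\max\{0,\,1-2\abs\mu(A_i)\}\geq1-\sum_{t\,:\,(t,i)\in B'}\min\{1,2w'(t)\}.
\]
Every $S'\subset S$ satisfies $\rho(S')\leq\alpha\abs{S'}+\beta_0$. Hence, by (ii),
\[
\sum_{(t,i)\in B'}\min\{1,2w'(t)\}
\leq2\int_0^{1/2}\bigl(\alpha\abs{\{t\in S:w'(t)>s\}}+\beta_0\bigr)\,ds
\leq2k_Q\alpha+\beta_0.
\]
Summing the bounds for $\norm{Z_i\mu}$ over $i$ now gives \eqref{eq:block}.

\smallskip
\underline{Step 3: summation.}
Substitute \eqref{eq:cost}, \eqref{eq:central} and \eqref{eq:block} into \eqref{eq:split}. Since $\sum_Q\norm{\nu_Q}=1$, we obtain
\[
\norm{Z\nu}\geq\sum_Q\bigl(m-2k_Q\alpha-\beta_0-2(n-k_Q)\alpha\bigr)\norm{\nu_Q}-(\beta-\beta_0)=m-2n\alpha-\beta.\qedhere
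\]
\end{proof}

To apply the proposition, we restate bounds on $\rho$ geometrically. For integers $l,k\geq1$, let $\Vcal(l,k)$ be the finite, possibly empty, set of linear subspaces of $(\R^m)^l$ of codimension $l+k$ that are defined by equations with coefficients in $D$. For pairwise distinct $t_1,\ldots,t_l\in I$,
\begin{equation}\label{eq:geom}
\rho_\psi(\{t_1,\ldots,t_l\})\geq l+k\quad\Longrightarrow\quad(\psi(t_1),\ldots,\psi(t_l))\in\bigcup_{V\in\Vcal(l,k)}V.
\end{equation}
From now on, $\kappa:=m-2n\geq1$.

\subsection{Smooth families}

Let $\xi_0,\xi_1,\ldots$ be independent random vectors, uniformly distributed in $(-1,1)^m$. For $t\in\R$ put
\[
\phi^\xi(t):=\Bigl(\frac14+\frac t2\Bigr)(1,\ldots,1)+\frac1{20}\sum_{r=0}^\infty\xi_r\frac{t^r}{r!}.
\]
The components of $\phi^\xi$ are entire functions. Since $e/20<1/4$, they are strictly increasing on $I$ and map $I$ into $I$.

\begin{lemma}\label{l:trans}
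Let $\{h^p\}_{p\in P}$ and $P_0$ be as in Theorem~\ref{t:main}, and let $V\in\Vcal(l,k)$. Almost surely there is a closed subset $E_V$ of $P$, disjoint from $P_0$ and with $\dim_HE_V\leq d-k$, such that
\[
\bigl(h^p(\phi^\xi(t_1)),\ldots,h^p(\phi^\xi(t_l))\bigr)\notin V
\]
for all $p\notin E_V$ and all pairwise distinct $t_1,\ldots,t_l\in I$.
\end{lemma}

\begin{proof}
To make $E_V$ closed, we must allow the points $t_a$ to collide. We do this with divided differences, a device familiar from the study of zeros of random functions \cite{AL}. For a smooth $u\colon\R\to\R^m$ and $\tau=(t_1,\ldots,t_l)\in\R^l$, let
\[
\Delta_\tau u:=\bigl(u[t_1],u[t_1,t_2],\ldots,u[t_1,\ldots,t_l]\bigr)\in(\R^m)^l.
\]
We need three standard facts \cite{deBoor}. By the Hermite--Genocchi formula, $\Delta_\tau u$ is jointly smooth in $\tau\in\R^l$ and in any parameters on which $u$ depends smoothly. Next, $\Delta_\tau u=0$ if and only if $u$ vanishes at $t_1,\ldots,t_l$, counted with multiplicities. Finally, Newton's formula gives $(u(t_1),\ldots,u(t_l))=N_\tau\Delta_\tau u$, where the matrix $N_\tau$ is polynomial in $\tau$ and is invertible when the $t_a$ are distinct.

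The set
\[
\Sigma:=\{(\tau,y)\in\R^l\times(\R^m)^l:\text{the $t_a$ are distinct and }N_\tau y\in V\}
\]
is semialgebraic, of codimension $l+k$. The closure of a semialgebraic set is semialgebraic of the same dimension, and every semialgebraic set is a finite union of smooth submanifolds \cite[Chapter~2]{BCR}. So $\overline\Sigma$ is a finite union of smooth submanifolds $M$ of codimension at least $l+k$. Define
\[
F_\xi(\tau,p):=\bigl(\tau,\Delta_\tau(h^p\circ\phi^\xi)\bigr),\qquad
E_V:=\{p:F_\xi(\tau,p)\in\overline\Sigma\text{ for some }\tau\in I^l\}.
\]
The set $E_V$ is closed because $I^l$ is compact, and the non-membership asserted in the lemma holds for $p\notin E_V$.

Fix $\xi_r$ for $r\geq l$. A variation of $(\xi_0,\ldots,\xi_{l-1})$ adds to $\phi^\xi$ an $\R^m$-valued polynomial $q$ of degree less than $l$. The corresponding derivative of $\Delta_\tau(h^p\circ\phi^\xi)$ is $\Delta_\tau(Jq)$, where $J(t)$ is the Jacobian matrix of $h^p$ at $\phi^\xi(t)$. If this derivative is zero, then $Jq$ vanishes at $t_1,\ldots,t_l$ with multiplicities. Since $J$ is invertible, so does $q$, whence $q=0$. The derivative with respect to $(\xi_0,\ldots,\xi_{l-1})$ is therefore an isomorphism of $(\R^m)^l$, and
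\[
(\xi_0,\ldots,\xi_{l-1},\tau,p)\mapsto F_\xi(\tau,p)
\]
is a submersion. By the parametric transversality theorem \cite[Chapter~3]{Hirsch}, for almost all $(\xi_0,\ldots,\xi_{l-1})$ the map $F_\xi$ on $\R^l\times P$ is transverse to each $M$. The set of sequences $\xi$ for which transversality fails is $F_\sigma$, since $\R^l\times P$ and $M$ are $\sigma$-compact. By Fubini's theorem it has probability zero.

Thus, almost surely, $F_\xi^{-1}(\overline\Sigma)$ is a finite union of submanifolds of dimension at most $(l+d)-(l+k)=d-k$, and is empty if $k>d$. Its projection to $P$ contains $E_V$, so $\dim_HE_V\leq d-k$. For $p_0\in P_0$, the same argument with the zero-dimensional manifold $\{p_0\}$ in place of $P$ shows that $p_0\notin E_V$ almost surely. It remains to recall that $P_0$ is countable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Choose $\xi$ for which the conclusion of Lemma~\ref{l:trans} holds for all $l,k\geq1$ and all $V\in\Vcal(l,k)$. These are countably many conditions. Put $\phi:=\phi^\xi$ and
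\[
E:=\bigcup_{1\leq l\leq4nd}\ \bigcup_{V\in\Vcal(l,\kappa)}E_V.
\]
The union is finite, so $E$ is closed. It misses $P_0$, and $\dim_HE\leq d-\kappa$.

Let $p\notin E$ and $\psi=h^p\circ\phi$. By \eqref{eq:geom}, we have $\rho(T)\leq\abs T+\kappa-1$ whenever $\abs T\leq4nd$. The sets $E_V$ with $V\in\Vcal(l,d+1)$ are empty, so also $\rho(T)\leq\abs T+d$ for every finite $T$. Using the second bound when $\abs T>4nd$, we get
\[
\rho(T)\leq\Bigl(1+\frac1{4n}\Bigr)\abs T+\kappa-1\quad\text{for all finite }T\subset I.
\]
Proposition~\ref{p:key} gives $\norm{Z\nu}\geq\frac12\norm\nu$, and Lemma~\ref{l:dual} completes the proof.
\end{proof}

\subsection{Families without smoothness}

Here we use the Baire category method, which was brought to KART by Kahane \cite{Kahane} and is also used in \cite{DF}.

\begin{proof}[Proof of Theorem~\ref{t:rough}]
Fix a non-empty coherent set $\Kcal$ from the cover, an integer $l\geq1$, a subspace $V\in\Vcal(l,\kappa)$, and pairwise disjoint segments $J_1,\ldots,J_l\subset I$ with rational ends. Let $U$ be the set of $\phi\in C(I,I^m)$ such that
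\[
\bigl(h(\phi(t_1)),\ldots,h(\phi(t_l))\bigr)\notin V\quad\text{for all}\quad h\in\Kcal,\ t_a\in J_a.
\]
By compactness, $U$ is open. We show that it is dense.

Fix $u\in\Kcal$. Any tuple can be approximated by one of the form $u^{-1}\circ\gamma$, where $\gamma$ is a piecewise linear path in the open set $u((0,1)^m)$. Take continuous functions $\chi_a\colon I\to I$ equal to $1$ on $J_a$ and to $0$ on the other segments. For small $\eta=(\eta_1,\ldots,\eta_l)\in(\R^m)^l$, the tuple
\[
\phi^\eta:=u^{-1}\circ\Bigl(\gamma+\sum_{a=1}^l\chi_a\eta_a\Bigr)
\]
belongs to $C(I,I^m)$ and is close to $u^{-1}\circ\gamma$. If $\phi^\eta\notin U$, then $\eta$ lies in the image of the map
\[
G(h,t_1,\ldots,t_l,y):=\bigl(u(h^{-1}(y_a))-\gamma(t_a)\bigr)_{a=1}^l,
\]
defined for $h\in\Kcal$, $t_a\in J_a$ and $y\in V\cap h(I^m)^l$. This map is Lipschitz. Indeed, if $y_a=h(z)$ and $y'_a=h'(z')$ with $z,z'\in I^m$, then coherence gives
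\[
\abs{u(z)-u(z')}\leq L\abs{h(z)-h(z')}\leq L\bigl(\abs{y_a-y'_a}+\dist(h,h')\bigr).
\]

The domain of $G$ lies in $\Kcal\times\Omega$, where $\Omega$ is a bounded subset of the space $\R^l\times V$ of dimension $ml-\kappa$. Given $\varepsilon>0$, cover $\Kcal$ by sets of diameters at most $\delta_r\in(0,1)$ with $\sum_r\delta_r^\kappa<\varepsilon$. For each $r$, cover $\Omega$ by $O(\delta_r^{\kappa-ml})$ sets of diameter at most $\delta_r$. We see that the image of $G$ has outer Lebesgue measure $O(\sum_r\delta_r^{\kappa-ml}\delta_r^{ml})=O(\varepsilon)$. So this image is a null set, and $\phi^\eta\in U$ for some arbitrarily small $\eta$. This proves density.

There are countably many sets $U$, so their intersection is a dense $G_\delta$. Let $\phi$ belong to it, let $h\in\Hcal$, and put $\psi=h\circ\phi$. By \eqref{eq:geom}, we have $\rho(T)\leq\abs T+\kappa-1$ for all finite $T$. Proposition~\ref{p:key} gives $\norm{Z\nu}\geq\norm\nu$, and Lemma~\ref{l:dual} applies.
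\end{proof}

\subsection{Optimality of the width}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Let $\sigma$ be the cyclic shift of the coordinates of $\R^m$. It is enough to find $h$ in the family and points $x\neq y$ such that $\Psi(x)=\sigma\Psi(y)$ for $\psi=h\circ\phi$. Then the right-hand side of \eqref{eq:rep} takes equal values at $x$ and $y$, whereas some coordinate function does not. Note that adding a vector $b$ to $\psi$ adds $\Lambda(1-\sigma)b$ to $\Psi(x)-\sigma\Psi(y)$.

\smallskip
\underline{Translations.}
Start with $\psi=\phi$. As $n>1$, the continuous function $\sum_i\Psi_i$ takes equal values at some points $x\neq y$ of $I^n$. The coordinates of $\Psi(x)-\sigma\Psi(y)$ then have zero sum. So this vector lies in the range of $1-\sigma$, and a suitable translation cancels it.

\smallskip
\underline{A family with $\kappa$ parameters.}
Let $W\subset\R^m$ be spanned by the first $\kappa$ basis vectors. The kernel of $1-\sigma$ consists of the constant vectors, so $(1-\sigma)W$ has dimension $\kappa$. Choose a linear surjection $\pi\colon\R^m\to\R^{2n}$ with kernel $(1-\sigma)W$. By separability, there is a sequence $u^1,u^2,\ldots$ of smooth diffeomorphisms of $\R^m$ that is $\dist$-dense among all smooth diffeomorphisms. Our family is
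\[
h^{(r,b)}:=u^r+b,\qquad(r,b)\in\N\times W.
\]
Given $\phi$, it suffices to find $r$ and $x\neq y$ such that $\pi(\Psi(x)-\sigma\Psi(y))=0$ for $\psi=u^r\circ\phi$.

If $\phi$ is constant, the theorem is obvious. So let some component $\phi_q$ be non-constant. Choose pairwise disjoint non-degenerate segments $C_1,\ldots,C_{2n}\subset\phi_q(I)$, with midpoints $c_a$. Choose segments $J_a\subset I$ that $\phi_q$ maps onto $C_a$, ends to ends; a closest pair of preimages of the two ends of $C_a$ gives such a segment. The $J_a$ are pairwise disjoint. Take vectors $\omega_a\in\R^m$ with
\[
\lambda_j\pi\omega_j=e_j,\qquad-\lambda_j\pi\sigma\omega_{n+j}=e_{n+j}\qquad(j=1,\ldots,n),
\]
and a continuous path $\gamma\colon I\to\R^m$ with $\gamma(c)=(c-c_a)\omega_a$ for $c\in C_a$. For $\psi=\gamma\circ\phi_q$ and $(x,y)=(t_1,\ldots,t_{2n})\in\prod_aJ_a$, we have
\[
\pi\bigl(\Psi(x)-\sigma\Psi(y)\bigr)=\bigl(\phi_q(t_a)-c_a\bigr)_{a=1}^{2n}.
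\]
The $a$-th coordinate of this map has strictly opposite signs on the $a$-th pair of opposite faces of the box. The same is true for every continuous $\psi$ sufficiently close to $\gamma\circ\phi_q$. For such $\psi$, the Poincar\'e--Miranda theorem provides a zero $(x,y)$ in the box, and $x\neq y$ because $J_1\cap J_{n+1}=\varnothing$.

It remains to approximate $\gamma\circ\phi_q$ by maps $u^r\circ\phi$. As $m\geq3$, the path $\gamma$ is a uniform limit of smooth embeddings. By the disc theorem \cite[Chapter~8]{Hirsch}, each smooth embedding $I\to\R^m$ has the form $c\mapsto u(ce_q)$ for a diffeomorphism $u$ of $\R^m$. Let $A_\varepsilon$ be the linear map that multiplies all coordinates except the $q$-th by $\varepsilon>0$. Then $u\circ A_\varepsilon$ is a diffeomorphism, and $u(A_\varepsilon\phi(t))\to u(\phi_q(t)e_q)$ uniformly as $\varepsilon\to0$. The density of $\{u^r\}$ finishes the proof.
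\end{proof}

\subsection{Instability for continuous functions}

For a unit vector $\theta\in\R^m$, write $\pi_\theta(z)=\langle\theta,z\rangle$. We use the following form of Marstrand's projection theorem \cite[Theorem~9.7]{Mattila}. Let $\mu$ be a finite positive Borel measure on $\R^m$ with compact support and with finite energy
\[
\mathcal E(\mu):=\iint\abs{z-z'}^{-1}\,d\mu(z)\,d\mu(z').
\]
Then for almost every $\theta$ the pushforward of $\mu$ under $\pi_\theta$ has a density $\mu_\theta\in L^2(\R)$, and
\begin{equation}\label{eq:proj}
\int_{S^{m-1}}\norm{\mu_\theta}_{L^2}^2\,d\theta\leq C_m\,\mathcal E(\mu).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:cont}]
Put $\Phi(x):=\sum_j\lambda_j\phi(x_j)$. For an affine map $h(z)=Az+b$ we have $\Psi=A\Phi+\Lambda b$. If $\Phi$ takes the same value at two points, any continuous $f$ that separates them will do. Otherwise $\Phi$ is a homeomorphism onto $X:=\Phi(I^n)$. Hausdorff dimension is at least topological dimension \cite[Chapter~VII]{HW}, so $\dim_HX\geq n>1$. By Frostman's lemma \cite[Chapter~8]{Mattila}, the set $X$ carries a probability measure $\mu$ of finite energy.

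For $k\geq1$, let $Q$ run over the half-open dyadic cubes of side $2^{-k}$ that meet $X$, and put
\[
s_k(\theta):=\sum_Q\norm{(\mu|_Q)_\theta}_{L^2}^2.
\]
By \eqref{eq:proj} and dominated convergence,
\[
\int_{S^{m-1}}s_k(\theta)\,d\theta\leq C_m\iint_{\abs{z-z'}\leq\sqrt m\,2^{-k}}\abs{z-z'}^{-1}\,d\mu(z)\,d\mu(z')\longrightarrow0.
\]
Restrict $k$ to a subsequence along which $s_k(\theta)$ is finite and tends to $0$ for all $\theta$ in a set $\Theta$ of full measure. For almost every invertible matrix $A$, and for almost every rotation $A$, the normalised rows $\theta_1,\ldots,\theta_m$ of $A$ all belong to $\Theta$. Fix such an $A$ and any $b$.

Put $\eta_k^2:=\sum_is_k(\theta_i)$, with $\eta_k>0$; then $\eta_k\to0$. If $\varepsilon_Q=\pm1$ are independent fair signs, the expectation of
\[
\sum_{i=1}^m\Bigl\lVert\sum_Q\varepsilon_Q(\mu|_Q)_{\theta_i}\Bigr\rVert_{L^2}^2
\]
equals $\eta_k^2$. So for some choice of signs, each of the $m$ projections of $\mu^k:=\sum_Q\varepsilon_Q\,\mu|_Q$ has a density of $L^2$-norm at most $\eta_k$. On the other hand, $\mu^k$ has total variation $1$. By the uniform boundedness principle, there is $F\in C(X)$ with
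\begin{equation}\label{eq:ubp}
\sup_k\frac1{\eta_k}\abs{\int F\,d\mu^k}=\infty.
\end{equation}

Suppose that $f:=F\circ\Phi$ has a representation with locally square-integrable outer functions. After affine changes of their arguments, $F=\sum_ig_i\circ\pi_{\theta_i}$ on $X$, with $g_i\in L^2_{\mathrm{loc}}(\R)$. The projections of $\mu$ are absolutely continuous, so we may replace the $g_i$ by Borel functions and keep this equality $\mu$-almost everywhere. By the Cauchy--Schwarz inequality, each $g_i\circ\pi_{\theta_i}$ is $\mu$-integrable and
\[
\abs{\int F\,d\mu^k}\leq\eta_k\sum_{i=1}^m\norm{g_i}_{L^2(\pi_{\theta_i}(X))}.
\]
This contradicts \eqref{eq:ubp}.
\end{proof}

\section{Conclusion and further research}\label{s:concl}

For countable sets of reparameterisations, the continuous and the discontinuous forms of KART are both stable. For continuous families they behave differently. The discontinuous form survives any smooth $d$-parameter family at the optimal width $2n+1+d$, and all of it except a closed null set at width $2n+1$. The continuous form fails for almost every rotation at every width. The following questions are not settled here.

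\begin{itemize}
\item \textbf{Continuous outer functions.} Which uncountable families admit them? For instance, is KART stable under every compact set of rotations of Hausdorff dimension zero?

\item \textbf{Measurable outer functions.} Can the assumption of local square-integrability be removed from Theorem~\ref{t:cont}?

\item \textbf{Explicit inner functions.} Our analytic tuple is random. By Proposition~\ref{p:key}, an explicit analytic tuple of width $2n+1$ with $\rho(T)\leq\abs T$ for all finite $T$ would represent every function. Can it be made of elementary functions?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Arnold57} V.~I. Arnold, \emph{On functions of three variables}, Dokl. Akad. Nauk SSSR 114 (1957), 679--681.

\bibitem{Kolmogorov57} A.~N. Kolmogorov, \emph{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition}, Dokl. Akad. Nauk SSSR 114 (1957), 953--956.

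\bibitem{Sternfeld85} Y. Sternfeld, \emph{Dimension, superposition of functions and separation of points, in compact metric spaces}, Israel J. Math. 50 (1985), 13--53.

\bibitem{VH} A.~G. Vitushkin and G.~M. Henkin, \emph{Linear superpositions of functions}, Uspekhi Mat. Nauk 22 (1967), 77--124.

\bibitem{Sternfeld78} Y. Sternfeld, \emph{Uniformly separating families of functions}, Israel J. Math. 29 (1978), 61--91.

\bibitem{Ismailov08} V.~E. Ismailov, \emph{On the representation by linear superpositions}, J. Approx. Theory 151 (2008), 113--125.

\bibitem{II} A. Ismayilova and V.~E. Ismailov, \emph{On the Kolmogorov neural networks}, Neural Networks 176 (2024), 106333.

\bibitem{Sternfeld86} Y. Sternfeld, \emph{Uniform separation of points and measures and representation by sums of algebras}, Israel J. Math. 55 (1986), 350--362.

\bibitem{HN} R. Hecht-Nielsen, \emph{Kolmogorov's mapping neural network existence theorem}, Proc. IEEE First International Conference on Neural Networks, 1987.

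\bibitem{KAN} Z. Liu et al., \emph{KAN: Kolmogorov--Arnold Networks}, International Conference on Learning Representations, 2025.

\bibitem{DF} S.~V. Dzhenzher and M.~H. Freedman, \emph{Kolmogorov--Arnold stability}, Adv. Theor. Math. Phys. 29 (2025), 2285--2303. arXiv:2504.05255.

\bibitem{Dz} S.~V. Dzhenzher, \emph{Kolmogorov--Arnold stability for discontinuous functions} (2026). arXiv:2609.07240.

\bibitem{DzBounded} S.~V. Dzhenzher, \emph{Kolmogorov--Arnold against bounded translations} (2026). arXiv:2608.30710.

\bibitem{DzRandom} S.~V. Dzhenzher, \emph{Kolmogorov--Arnold stability under random translations} (2026). arXiv:2612.34238.

\bibitem{Edmonds} J. Edmonds, \emph{Matroids and the greedy algorithm}, Math. Programming 1 (1971), 127--136.

\bibitem{AL} M. Ancona and T. Letendre, \emph{Zeros of smooth stationary Gaussian processes}, Electron. J. Probab. 26 (2021).

\bibitem{deBoor} C. de Boor, \emph{Divided differences}, Surv. Approx. Theory 1 (2005), 46--69.

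\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Hirsch} M.~W. Hirsch, \emph{Differential Topology}, Springer, 1976.

\bibitem{Kahane} J.-P. Kahane, \emph{Sur le th\'eor\`eme de superposition de Kolmogorov}, J. Approx. Theory 13 (1975), 229--234.

\bibitem{Mattila} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{HW} W. Hurewicz and H. Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.

\end{thebibliography}

\end{document}
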